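# Free-Pole Fault Estimation over Frequency Bands: Global Guarantees and a Sharp Order Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers fault estimation filters of prescribed order for discrete-time linear systems whose fault spectrum lies in finitely many bands. Disturbances are decoupled. The cost weights the squared $\mathcal H_2$ noise gain by $\beta\in(0,1/2]$ and the squared worst in-band error by $1-\beta$. The order is the degree of the common denominator, and the poles are free, so the problem is non-convex. The plant may be multivariable and non-minimum phase, but on the unit circle it must be left invertible and have no noise-free residual.

We show that a problem over pole distributions, which reduces to linear programming, gives the global optimum and a filter attaining it, both up to a constant factor. This holds at every order $n$ above a fixed minimum. The factor depends on the plant and the bands, but not on $n$ or $\beta$. For large $n$, raising the order to $(1+\delta)n$ reduces the factor to $1+\delta$.

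Let $\Lambda=\frac12\ln(1/\beta)$, and let the bands occupy $\kappa$ arcs of the unit circle. As $\beta\to0$, the order needed to approach the unrestricted optimum has a sharp threshold at $(2\kappa/\pi^2)\Lambda\ln\Lambda$. Poles with a fixed stability margin need order at least a constant times $\Lambda^2$. For one low-pass band and real unstable zeros, elliptic integrals give the optimal cost up to a constant factor.

## 1. Introduction

Fault-tolerant control needs the size and shape of a fault as well as an alarm. Estimating a fault amounts to inverting the plant causally, and delays and unstable zeros prevent this from being done at all frequencies. Many faults, however, have a known frequency content. A designer then needs to know what accuracy this information allows, at what cost in noise, and with which order and poles.

**Finite-frequency design:** The generalized KYP lemma [2] expresses band specifications as matrix inequalities. Dong, Pan, Pequito and Mohajerin Esfahani [1] combined it with polynomial residual generators [3] and formulated the mixed $\mathcal H_2$/restricted-$\mathcal H_\infty$ estimation problem as a bilinear program. They apply alternating optimization and bound the suboptimality a posteriori for a given denominator [1, Proposition 4.4]. They name the fixed denominator as a source of conservatism and note that optimizing it may be intractable. A related fixed-order problem, scalar $\mathcal H_\infty$ model reduction, is NP-hard [4].

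**Performance limits:** Poisson integral inequalities show that attenuation on a band forces amplification elsewhere [5–7]. They were recently applied to scalar fault sensitivity metrics [8]. Without an order constraint, such trade-offs are bounded extremal problems in Hardy spaces [9]. Interpolation with a degree constraint describes low-order sensitivity functions [10]. To our knowledge, none of these results determines the optimal cost as a joint function of order and noise weight.

**Rational approximation:** Our tools come from the Green-function representation of Chebyshev rational functions [11, 12], the condenser approach to Zolotarev problems [13], and the discretization of potentials [14]. The asymptotics in [12] concern prescribed poles that stay away from the band. Here the poles are optimized and cluster at the band edges, so the estimates must be uniform in their positions.

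**Main contributions:** Under Assumptions 2.1 and 2.2, this paper proves the following.

- **Global design with free poles:** Rounding an optimal pole distribution gives a filter within a constant factor of the global optimum of the same order (Theorem 3.1). At large orders, a fraction $\delta$ of extra order gives the factor $1+\delta$ (Theorem 3.3).
- **Sharp order threshold:** The noise floor is identified up to a constant factor (Theorem 4.1). The order needed to reach it is found with its exact leading constant (Theorem 4.2).
- **Price of fixed poles:** A fixed stability margin raises this order from $\Lambda\ln\Lambda$ to at least a constant times $\Lambda^2$ (Theorem 4.3).
- **Closed form:** For one low-pass band and real unstable zeros, the linear program is solved explicitly (Theorem 4.4).

Section 2 states the problem. Sections 3 and 4 present the results, and Section 5 proves them. Section 6 gives an example, and Section 7 concludes.

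**Notation.** The unit disc and circle are $\mathbb D$ and $\mathbb T$. The norms $\|\cdot\|_p$ refer to normalized arc length on $\mathbb T$, with the Frobenius norm for matrices. The essential supremum of the spectral norm over $\Gamma\subset\mathbb T$ is $\|\cdot\|_\Gamma$. "Symmetric" means invariant under complex conjugation, and $|\nu|$ is the mass of a positive measure. The constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the plant and the bands unless stated otherwise.

## 2. Model Description and Problem Statement

Consider the real system

$$
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k)+B_dd(k)+B_\omega\omega(k)+B_ff(k),\\
y(k)&=C_yx(k)+D_uu(k)+D_\omega\omega(k)+D_ff(k),
\end{aligned}
$$

with disturbance $d$, white noise $\omega$ and fault $f\in\mathbb R^{n_f}$. With the forward shift $q$, put

$$
H=\begin{bmatrix}A-qI&B_d\\C_y&0\end{bmatrix},\quad
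L=\begin{bmatrix}0&B\\-I&D_u\end{bmatrix},\quad
W=\begin{bmatrix}B_\omega\\D_\omega\end{bmatrix},\quad
G=\begin{bmatrix}B_f\\D_f\end{bmatrix}.
$$

An *admissible filter of order $n$* is $F=\mathcal N(q)/a(q)$ with $FH=0$. Here $a$ is a real monic polynomial of degree $n$ with roots in $|q|<1$, and $\mathcal N$ is a real polynomial matrix with $n_f$ rows and degree less than $n$. Up to a decaying transient, the estimate is

$$
\hat f=FL\begin{bmatrix}y\\u\end{bmatrix}=Tf-FW\omega,\qquad T:=-FG.
$$

Transfer functions are regarded below as functions of $z=1/q$.

**Assumption 2.1 (Fault frequency content).** The fault spectrum lies in a symmetric set $\Gamma\subsetneq\mathbb T$ consisting of $\kappa\ge1$ disjoint closed arcs of positive length.

Symmetry is no restriction for real filters. A low-pass band gives one arc, and an interior band gives two.

**Assumption 2.2 (Regularity).** For every $|q|=1$, the matrix $[H(q)\ \ G]$ has full column rank and $[H(q)\ \ W]$ has full row rank.

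The first condition is left invertibility with no zeros on the unit circle. The second holds, for example, if $A$ is stable and $D_\omega$ has full row rank.

**Problem 1 (Estimation with free poles [1, Problem 2]).** *For $\beta\in(0,1/2]$, minimize*

$$
J(F)=\beta\|FW\|_2^2+(1-\beta)\|I-T\|_\Gamma^2
$$

*over the admissible filters of order $n$.*

Denote the infimum by $J_n$, and put

$$
J_\infty=\inf_nJ_n,\qquad \Lambda=\tfrac12\ln(1/\beta).
$$

Multiplying $\mathcal N$ and $a$ by $q$ shows that $J_n$ is nonincreasing. For fixed $a$, the problem is convex in $\mathcal N$.

The plant enters our results through one polynomial. Let $\mathcal R$ be the ring of real rational functions of $z$ with no poles in $\overline{\mathbb D}$. The admissible filters are the matrices over $z\mathcal R$ with $FH=0$. The scalars $\chi$ for which some admissible filter has $T=\chi I$ form an ideal of $\mathcal R$. By Lemma 5.1, it is generated by a real polynomial

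$$
b(z)=\prod_i(z-\lambda_i)^{m_i},\qquad |\lambda_i|<1,\qquad b(0)=0. \tag{1}
$$

For a minimal scalar plant without disturbances, the nonzero $\lambda_i$ are the reciprocals of the unstable zeros, and the multiplicity at $0$ is one plus the relative degree. Fix an admissible filter $F_0$ with $T=bI$, and let $n_0$ be its order plus $2\kappa$.

## 3. Fault Estimation: Global Design with Free Poles

### 3.1 Relaxation to pole distributions

Let $\Delta=\mathbb T\setminus\Gamma$. Let $g$ be the Green function of $\Omega=\widehat{\mathbb C}\setminus\Gamma$, extended by zero on $\Gamma$, and write $U_\nu(z)=\int g(z,t)\,d\nu(t)$. Define

$$
\mathcal M_n=\{\nu\ge0\text{ symmetric on }\Delta:\ |\nu|\le n,\ \ U_\nu\le\Lambda\text{ on }\mathbb T\}.
$$

For real $w\in L^1(\mathbb T)$, let $O_w$ be the outer function with $\ln|O_w|=w$ on $\mathbb T$ and $O_w(0)>0$. Put

$$
\langle w\rangle=\max_i\sum_{l<m_i}\frac{|(1/O_w)^{(l)}(\lambda_i)|}{l!},\qquad
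E_n=\inf_{\nu\in\mathcal M_n}\langle U_\nu\rangle. \tag{2}
$$

The measure $\nu$ represents the poles. Its potential is the logarithmic growth that they allow the error outside the band, and the noise caps this growth at $\Lambda$. The quantity $\langle U_\nu\rangle$ is the in-band error that the zeros of $b$ then impose.

> **Algorithm 1: Design at order $n\ge n_0$**
>
> *Step 1.* Find $\nu\in\mathcal M_{n-n_0}$ that minimizes $\langle U_\nu\rangle$ within a fixed factor.
>
> *Step 2.* Round $\nu$ to its quantiles and form the Chebyshev rational function $Z(\cos\theta)$ of Lemma 5.5.
>
> *Step 3.* With $\tau=1$, find by spectral factorization the outer rational function $R$ with $R(0)>0$ and
> $$|R(e^{j\theta})|^{-2}=\beta+\frac{1-\beta}{1+\tau^2Z(\cos\theta)^2}. \tag{3}$$
>
> *Step 4.* Let $P_R$ be the polynomial of degree less than $\deg b$ with $P_R\equiv1/R\pmod b$. Return
> $$F_R=\frac{1-RP_R}{b}\,F_0. \tag{4}$$

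**Theorem 3.1 (Global optimum within a constant factor).** *Under Assumptions 2.1 and 2.2, for all $n\ge n_0$ and $\beta\in(0,1/2]$, Algorithm 1 returns an admissible filter of order at most $n$, and*

$$
c\,E_n^2\le J_n\le J(F_R)\le C\,E_n^2 .
$$

*Proof.* See Section 5.2.

Step 1 reduces to linear programming. Consider the linear program over measures

$$
\ell_n=\sup\{\ell:\ \nu\in\mathcal M_n,\ \ U_\nu(\lambda_i)\ge\ell\text{ for all }i\}. \tag{5}
$$

**Corollary 3.2 (Linear programming).** *In the setting of Theorem 3.1, with $m=\max_im_i$,*

$$
e^{-2\ell_n}\lesssim J_n\lesssim(1+\ell_n)^{2(m-1)}e^{-2\ell_n}.
$$

*If $m=1$, Step 1 is a single program of the form (5). In general, it requires $O(n^{\deg b})$ linear feasibility problems over measures.*

*Proof.* See Section 5.2.

A small increase in order removes the constant factor.

**Theorem 3.3 (Near-exact design with extra order).** *Under Assumptions 2.1 and 2.2, for each $\delta\in(0,1]$ there is an $n_\delta$, independent of $\beta$, with the following property. Let $n\ge n_\delta$, $\beta\in(0,1/2]$ and $n'=\lfloor(1+\delta)n\rfloor$. Take three denominators, padded to degree $n'$ by powers of $q$:*

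1. *the denominator from Algorithm 1 at order $n'$;*
2. *the polynomial $a_\beta$ of Theorem 4.2, if it is defined and has degree at most $n'$;*
3. *$q^{n'}$.*

*For at least one of them, convex optimization of the numerator gives a cost of at most $(1+\delta)J_n$.*

*Proof.* See Section 5.4.

**Remark 3.4 (Finitely many variables).** By Lemma 5.4, moving $\nu\in\mathcal M_n$ to a symmetric uniform grid of $n^3$ points changes $U_\nu$ by $O(1)$ in $L^1$. With Lemma 5.3, this shows that $\ell_n$ is within $O(1)$ of the maximum of $\min_i\ln|O_{\min(U_\mu,\Lambda)}(\lambda_i)|$ over symmetric grid measures with $|\mu|\le n$. This is a concave maximization over a simplex.

## 4. Fundamental Limits: Noise, Order and Pole Location

Assumptions 2.1 and 2.2 hold throughout this section, and $\beta\in(0,1/2]$.

### 4.1 The noise floor

Let $h$ be the Poisson integral of the indicator of $\Gamma$, and let $\psi$ be analytic in $\mathbb D$ with real part $h$. Let $o_i$ be the order of the zero of $\psi-\psi(\lambda_i)$ at $\lambda_i$. Put

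$$
h_*=\max_ih(\lambda_i),\qquad
p_*=\max_{i:\,h(\lambda_i)=h_*}\left\lfloor\frac{m_i-1}{o_i}\right\rfloor .
$$

**Theorem 4.1 (Noise floor).** *We have $J_\infty\asymp\beta^{1-h_*}\Lambda^{2p_*}$.*

*Suppose also that $A$ is stable, $u=0$, and $\omega$ is Gaussian with covariance $\beta I$. Let $(f,d)$ range over the stationary finite-variance processes independent of $\omega$ for which $f$ has spectrum in $\Gamma$ and $\mathbf E\|f(0)\|^2\le1$. Then the minimax mean-square error for $f(0)$, over all measurable functions of $y(-1),y(-2),\dots$, is also $\asymp J_\infty$.*

*Proof.* See Section 5.3.

The exponent $1-h_*$ is the one suggested by the classical Poisson inequalities [5–7]. The theorem is the benchmark for the finite-order results that follow.

### 4.2 The order needed to reach the floor

**Theorem 4.2 (Order law and sharp threshold).** *For all $n\ge n_0$,*

$$
1+\ln\frac{J_n}{J_\infty}\ \asymp\ 1+\Lambda\exp\Big(-\frac{\pi^2n}{2\kappa\Lambda}\Big). \tag{6}
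$$

*Put $n_*=(2\kappa/\pi^2)\Lambda\ln\Lambda$, fix $\delta\in(0,1)$ and let $\beta\to0$. Then*

$$
\frac{J_n}{J_\infty}\to\infty\ \text{ if }n\le(1-\delta)n_*,\qquad
\frac{J_n}{J_\infty}\to1\ \text{ if }n\ge(1+\delta)n_* .
$$

*The second limit is attained with an explicit denominator $a_\beta$, defined for small $\beta$ and padded by powers of $q$. Apart from a fixed factor, $a_\beta$ depends only on $\Gamma$ and $\beta$.*

*Proof.* See Section 5.3.

Let $J_{n,\rho}$ be the optimal cost when the roots of $a$ are confined to $|q|\le\rho$.

**Theorem 4.3 (Price of a fixed stability margin).** *There is a $\rho_0<1$ such that, for each $\rho\in[\rho_0,1)$ and all $n\ge n_0$,*

$$
1+\ln\frac{J_{n,\rho}}{J_\infty}\ \asymp\ 1+\frac{\Lambda^2}{n+\Lambda},
$$

*with constants that may also depend on $\rho$. The lower bound holds for every $\rho<1$.*

*Proof.* See Section 5.3.

The lower bound covers denominators such as $(q-0.1)^n$, the form used in [1]. At order $\lceil2n_*\rceil$ and as $\beta\to0$, free poles are asymptotically optimal, whereas such denominators lose a factor of at least $\exp(c\Lambda/\ln\Lambda)$.

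### 4.3 A closed form for one band

Let $\mathbf F(\varphi,k)=\int_0^\varphi(1-k^2\sin^2t)^{-1/2}dt$, $\mathbf K(k)=\mathbf F(\pi/2,k)$ and $k'=\sqrt{1-k^2}$.

**Theorem 4.4 (Low-pass faults).** *Let $\Gamma=\{e^{j\theta}:|\theta|\le\theta_0\}$ with $0<\theta_0<\pi$, and suppose that all zeros of $b$ are real. Let $\lambda_*$ be the largest, with multiplicity $m_*$. For $n\ge n_0$, define $\varphi\in(0,\pi/2)$ and $k\in(0,1)$ by*

$$
\tan\varphi=\frac{1-\lambda_*}{1+\lambda_*}\cot\frac{\theta_0}2,\qquad
\frac{\mathbf K(k)}{\mathbf K(k')}=\frac{\pi n}{2\Lambda}.
$$

*Then*

$$
\ell_n=\Lambda\,\frac{\mathbf F(\varphi,k')}{\mathbf K(k')},\qquad
J_n\asymp(1+\ell_n)^{2(m_*-1)}e^{-2\ell_n}.
$$

*Proof.* See Section 5.3.

## 5. Technical Proofs of Main Results

Standard facts on potentials, harmonic measure and Hardy spaces are taken from [14–16].

### 5.1 Preliminary lemmas

**Lemma 5.1 (Scalar reduction).**

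*(a) There are a matrix $\Xi$, invertible over $\mathcal R$, and elements $b_1\mid\dots\mid b_{n_f}=b$ such that the matrices $T$ of admissible filters are exactly $Q\operatorname{diag}(b_l)\,\Xi$ with $Q\in\mathcal R^{n_f\times n_f}$. The generator $b$ can be taken in the form (1).*

*(b) There are fixed vectors $\xi_L,\xi_R$ over $\mathcal R$ such that $s_F:=\xi_L(I+FG)\xi_R\equiv1\pmod b$ whenever $F\in z\mathcal H_2$ and $FH=0$.*

*(c) If $F$ is admissible of order $n$, then $s_F$ has degree at most $n+C$, and*

$$
\|s_F\|_\Gamma\lesssim\sqrt{J(F)},\qquad \|s_F\|_2\lesssim e^\Lambda\sqrt{J(F)}.
$$

*Proof.* (a) The ring $\mathcal R$ is a principal ideal domain. The rows $v$ over $\mathcal R$ with $vH=0$ form a module with torsion-free quotient. This module therefore has a basis, the rows of a matrix $V$, which further rows $V'$ complete to a matrix invertible over $\mathcal R$. The admissible filters are $zYV$ with $Y$ over $\mathcal R$.

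Fix $z_0\in\mathbb T$. By Assumption 2.2, $[H\ G]$ has a real rational left inverse that is analytic at $z_0$. Clearing its denominators and multiplying by $z$ gives an admissible filter with $T=\chi I$ and $\chi(z_0)\ne0$. So $zVG$ has full column rank, and its Smith form gives the parametrization.

Let $\xi_L$ be the last row of $\Xi$ and $\xi_R$ the last column of $\Xi^{-1}$. Then $\xi_L\xi_R=1$, and $b_{n_f}$ divides $zVG\xi_R$. Hence $T=\chi I$ forces $b_{n_f}\mid\chi$. Conversely, $Q=\Xi^{-1}\operatorname{diag}(b_{n_f}/b_l)$ gives $T=b_{n_f}I$. Thus $b_{n_f}$ generates the ideal. It vanishes at $0$ and nowhere on $\mathbb T$, so up to a unit it has the form (1).

(b) Write $F=z(YV+Y'V')$ with $Y,Y'\in\mathcal H_2$. The matrix $V'H$ has full row rank except at finitely many points, so $Y'=0$. Hence $b$ divides $FG\xi_R$.

(c) The degree bound is clear. The row rank assumption gives

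$$
\|F\|\lesssim\|FH\|+\|FW\|\quad\text{on }\mathbb T. \tag{7}
$$

Thus $\|T\|_2\lesssim\|FW\|_2$. Since $1\lesssim\|I-T\|_{L^2(\Gamma)}+\|T\|_2$, every $F$ as in (b) satisfies

$$
\|s_F\|_2\lesssim\|I-T\|_{L^2(\Gamma)}+\|FW\|_2. \tag{8}
$$

The claims follow from the definition of $J$. ∎

**Lemma 5.2 (Outer functions).** *Let $v,w\in L^1(\mathbb T)$ be real.*

*(a) $\langle w+v\rangle\lesssim e^{C\|v\|_1}\langle w\rangle$. If $v\ge0$, then $\langle w+v\rangle\lesssim e^{-c\|v\|_1}\langle w\rangle$.*

*(b) If $w$ is bounded, $s\in\mathcal H_2$ and $s\equiv1\pmod b$, then $\langle w\rangle\lesssim\|se^{-w}\|_2$.*

*(c) Let $R$ be a unit of $\mathcal R$ with $R(0)>0$, $\|R\|_\Gamma\lesssim1$ and $\|R\|_\infty\lesssim e^\Lambda$. Then $F_R$ in (4) is admissible, its order exceeds that of $F_0$ by at most $\deg R$, and $J(F_R)\lesssim\langle\ln|R|\rangle^2$.*

*Proof.* (a) The product rule gives $\langle w+v\rangle\le\langle w\rangle\langle v\rangle$. Fix a closed disc in $\mathbb D$ whose interior contains every $\lambda_i$. On it, the Poisson kernel lies between two positive constants. So $|1/O_v|\le e^{C\|v\|_1}$ there, and $|1/O_v|\le e^{-c\|v\|_1}$ if $v\ge0$. Apply Cauchy's estimates.

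(b) We have $1/O_w\equiv s/O_w\pmod b$, and derivatives at $\lambda_i$ are bounded functionals on $\mathcal H_2$.

(c) The function $(1-RP_R)/b$ lies in $\mathcal R$ and has degree at most $\deg R$. Moreover, $I-T=RP_RI$ and $\|P_R\|_\infty\lesssim\langle\ln|R|\rangle$. Hence $J(F_R)\lesssim\beta+\langle\ln|R|\rangle^2$. Finally, $\langle\ln|R|\rangle\ge1/R(0)\gtrsim\sqrt\beta$. ∎

**Lemma 5.3 (Truncation).** *For every finite symmetric positive measure $\mu$ on $\Omega$, there is a $\nu\in\mathcal M_{|\mu|}$ with $U_\nu=\min(U_\mu,\Lambda)$ on $\mathbb T$.*

*Proof.* The function $v=\min(U_\mu,\Lambda)$ is superharmonic in $\Omega$. Let $\tilde v$ equal $v$ on $\mathbb T$, and the Poisson integral of $v|_{\mathbb T}$ on each side of $\mathbb T$. Then $\tilde v$ is lower semicontinuous and $\tilde v\le v$. Since equality holds on $\Delta$, the function $\tilde v$ inherits the super-mean inequality there.

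Thus $\tilde v$ is superharmonic in $\Omega$, harmonic off $\Delta$, and between $0$ and the potential $U_\mu$. By the Riesz decomposition, $\tilde v=U_\nu$ for a symmetric $\nu\ge0$ on $\Delta$.

Let $\Sigma\subset\Delta$ be a finite union of closed arcs. Its Green equilibrium measure $\gamma$ satisfies $U_\gamma\le1$, with equality on $\Sigma$. Therefore

$$
\nu(\Sigma)\le\int U_\nu\,d\gamma\le\int U_\mu\,d\gamma=\int U_\gamma\,d\mu\le|\mu|.
$$

Exhausting $\Delta$ by such sets gives $|\nu|\le|\mu|$. ∎

The next estimate is what makes the rounding loss independent of the order and of the pole positions.

**Lemma 5.4 (Rounding).** *Let $\sigma$ be a finite signed measure on $\mathbb T$ with total mass zero and distribution function $\Phi$. Then $\|U_\sigma\|_p\le C_p\|\Phi\|_{3p}$ for $1\le p<\infty$. In particular, $\sup_{t\in\mathbb T}\|g(\cdot,t)\|_p<\infty$.*

*Proof.* Put $v(z)=-\int\ln|z-t|\,d\sigma(t)$. Comparing Fourier coefficients shows that on $\mathbb T$ the function $v$ is $-\pi$ times the conjugate function of $\Phi$. By M. Riesz's theorem, $\|v\|_{3p}\le C_p\|\Phi\|_{3p}$.

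Let $\varpi_z$ be harmonic measure for $\Omega$ at $z$. For $z\in\Delta$ and $t\in\mathbb T$,

$$
g(z,t)=-\ln|z-t|+\int\ln|\zeta-t|\,d\varpi_z(\zeta)+g(z,\infty).
$$

Hence $U_\sigma(z)=v(z)-\int v\,d\varpi_z$ on $\Delta$, while $U_\sigma=0$ on $\Gamma$. Jensen's inequality and the mean value property give

$$
\int_\Delta\Big|\int v\,d\varpi_z\Big|^p\frac{|dz|}{2\pi}\le\int|v|^p\,d\varpi_0 .
$$

The density of $\varpi_0$ is bounded apart from inverse square-root singularities at the endpoints of $\Gamma$, so it lies in $L^{3/2}$. Hölder's inequality completes the estimate. For the last claim, take $\sigma=\delta_t-\delta_{t'}$ with $t'\in\Gamma$. ∎

The next lemma combines this estimate with the classical construction of Chebyshev rational functions on several intervals (cf. [11, 12]).

**Lemma 5.5 (Chebyshev rational function).** *Let $\nu\ge0$ be finite and symmetric on $\Delta$. There are a real rational function $Z$ of degree at most $|\nu|/2+\kappa$ and a function $S\ge0$ on $\mathbb T$, zero on $\Gamma$, such that*

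$$
\|S-U_\nu\|_4\lesssim1,\qquad |Z(\cos\theta)|\le1\text{ on }\Gamma,\qquad |Z(\cos\theta)|=\cosh S\text{ on }\Delta.
$$

*Proof.* Scale $\nu$ down to mass $2N$, where $N=\lfloor|\nu|/2\rfloor$. Write the result as a measure of mass $N$ on the closed upper semicircle plus its reflection. Let $t_l$ be the $(l-\frac12)$-quantile of the former, for $1\le l\le N$. Replacing this measure by $\sum_l\delta_{t_l}$ changes its distribution function by at most $\frac12$. By Lemma 5.4,

$$
\Big\|\sum_l\big(g(\cdot,t_l)+g(\cdot,\bar t_l)\big)-U_\nu\Big\|_4\lesssim1. \tag{9}
$$

The map $x=(z+1/z)/2$ sends $\Gamma$ to a union $\mathcal X$ of intervals $\mathcal X_0<\dots<\mathcal X_M$, with $M<\kappa$. It sends each summand in (9) to the Green function of $\widehat{\mathbb C}\setminus\mathcal X$ with pole $x_l=\operatorname{Re}t_l$.

For $1\le i\le M$, let $\chi_i$ be the harmonic measure of $\mathcal X_i\cup\dots\cup\mathcal X_M$ in this domain. It is integer-valued on $\mathcal X$. Its increment is $1$ across the $i$-th bounded gap and $0$ across the others. Choose a point $x_l'$ in each closed bounded gap, and identify the two ends of each gap. Then

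$$
(x'_1,\dots,x'_M)\mapsto\Big(\sum_l\chi_i(x'_l)\bmod1\Big)_{i=1}^M
$$

is a map between tori that induces the identity on first homology. It has degree one and is therefore onto.

We can thus add $M$ points to the $x_l$ so that, for each component of $\mathcal X$, its harmonic measures at all the points sum to an integer. Points lying in $\mathcal X$ may be discarded. Let $S$ be the sum of the Green functions of the remaining points. The added points change (9) by $O(1)$.

The periods of the conjugate function $\tilde S$ are now multiples of $2\pi$. So $\Upsilon=e^{-S-j\tilde S}$ is single-valued, and it can be normalized to satisfy $\Upsilon(\bar x)=\overline{\Upsilon(x)}$. Its boundary values on the two sides of $\mathcal X$ are unimodular and conjugate, hence reciprocal. Thus $Z=(\Upsilon+1/\Upsilon)/2$ has no jump across $\mathcal X$ and is bounded near it. It is therefore rational, with poles only at the chosen points. The stated values of $|Z|$ follow because $\Upsilon=\pm e^{-S}$ on $\mathbb R\setminus\mathcal X$. ∎

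Write $Z=Z_1/Z_2$ in lowest terms. For $0<\tau\le1$, formula (3) reads

$$
|R|^2=\frac{Z_2^2+\tau^2Z_1^2}{Z_2^2+\beta\tau^2Z_1^2}.
$$

Both trigonometric polynomials are even and strictly positive. By the Fejér–Riesz theorem, $R$ is a unit of $\mathcal R$, and

$$
\deg R\le|\nu|+2\kappa,\qquad 1\le|R|\le e^\Lambda\text{ on }\mathbb T,\qquad |R|^2\le1+\tau^2\text{ on }\Gamma. \tag{10}
$$

### 5.2 Proofs of the constant-factor results

**Proof of Theorem 3.1.** Fix $C_1$. Scaling a measure in $\mathcal M_{n+C_1}$ by $n/(n+C_1)$ changes its potential by $O(1)$ in $L^1$. By Lemma 5.2(a),

$$
E_{n+C_1}\le E_n\lesssim E_{n+C_1}\qquad(n\ge0). \tag{11}
$$

*Lower bound.* Let $F$ be admissible of order $n$. Choose $\varepsilon=C\sqrt{J(F)}$ so that $\|s_F\|_\Gamma\le\varepsilon$ and $\|s_F\|_2\le\varepsilon e^\Lambda$. Let $\mu$ count the poles of $s_F$, including those at infinity. It is symmetric, and $|\mu|\le n+C$.

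The function $\ln|s_F|-U_\mu$ is subharmonic in $\Omega$. The maximum principle gives the Bernstein–Walsh inequality $|s_F|\le\varepsilon e^{U_\mu}$. With $w=\min(U_\mu,\Lambda)$, it follows that

$$
|s_F|e^{-w}\le\varepsilon+e^{-\Lambda}|s_F|\quad\text{on }\mathbb T .
$$

Lemma 5.2(b) gives $\langle w\rangle\lesssim\varepsilon$. By Lemma 5.3 and (11), $E_n\lesssim\varepsilon$.

*Upper bound.* On $\mathbb T$ we have $\frac14e^{2S}\le1+Z^2\le2e^{2S}$. So (3) with $\tau=1$ gives

$$
\big|\ln|R|-\min(S,\Lambda)\big|\le1.
$$

Since $U_\nu\le\Lambda$, Lemma 5.5 yields $\|\ln|R|-U_\nu\|_1\lesssim1$. By (10), (11) and Lemma 5.2, the filter $F_R$ has order at most $n$, and

$$
J(F_R)\lesssim\langle U_\nu\rangle^2\lesssim E_{n-n_0}^2\lesssim E_n^2.\qquad∎
$$

**Proof of Corollary 3.2.** For $\nu\in\mathcal M_n$, we have $\ln|O_{U_\nu}|=U_\nu$ in $\mathbb D$ and

$$
\|U_\nu\|_1\asymp U_\nu(\lambda_i)\lesssim n.
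$$

The Taylor coefficients of $\ln O_{U_\nu}$ at $\lambda_i$ of order less than $m_i$ are linear in $\nu$ and are $O(\|U_\nu\|_1)$. With $\alpha=\min_iU_\nu(\lambda_i)$, this gives

$$
e^{-\alpha}\le\langle U_\nu\rangle\lesssim(1+\alpha)^{m-1}e^{-\alpha},
$$

with equality on the left if $m=1$. Theorem 3.1 now gives the bounds on $J_n$.

By symmetry, these Taylor coefficients amount to $\deg b$ real linear functionals, each $O(n)$. Cover their joint range by $O(n^{\deg b})$ unit cubes. On each cube, $\langle U_\nu\rangle$ varies by a bounded factor. It therefore suffices to find one feasible measure in each cube that has one, and to keep the best. ∎

### 5.3 Proofs of the fundamental limits

Put $w_\infty=\Lambda\mathbf 1_\Delta$, $E=\langle w_\infty\rangle$ and $\Delta_r=\{t\in\mathbb T:\operatorname{dist}(t,\Gamma)\ge r\}$. Fix $r_0>0$ small compared with the distances between the $2\kappa$ endpoints of $\Gamma$.

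**Lemma 5.6 (Cost of the band edges).** *For $0<r<r_0$, the Green equilibrium measure $\nu_r$ of $\Delta_r$ satisfies*

$$
|\nu_r|\le\frac{2\kappa}{\pi^2}\ln\frac1r+C. \tag{12}
$$

*Moreover,*

$$
D_n:=\inf_{\nu\in\mathcal M_n}\|w_\infty-U_\nu\|_1\asymp\Lambda\exp\Big(-\frac{\pi^2n}{2\kappa\Lambda}\Big). \tag{13}
$$

*Proof.* By the Dirichlet principle, $2\pi|\nu_r|$ is the least Dirichlet integral of a function equal to $0$ on $\Gamma$ and to $1$ on $\Delta_r$. Extend $1-h$ across $\mathbb T$ by reflection, and multiply it by $\min(1,\varrho/r)$, where $\varrho$ is the distance to the nearest endpoint.

Near an endpoint, $|\nabla h|=1/(\pi\varrho)+O(1)$. Each annulus $r<\varrho<r_0$ therefore contributes $(2/\pi)\ln(1/r)+O(1)$ to the Dirichlet integral. The rest of the sphere contributes $O(1)$. This proves (12).

Choose $r$ so that the right side of (12) equals $n/\Lambda$. If $r<r_0$, then $\Lambda\nu_r\in\mathcal M_n$ and $D_n\lesssim\Lambda r$. Otherwise $D_n\le\Lambda\lesssim\Lambda r$. This proves the upper bound in (13).

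For the lower bound, Lemma 5.4 allows us to replace $U_\nu$ by $v=\min(U_\mu,\Lambda)$, where $\mu$ is finitely supported on $\Delta$ and $|\mu|\le n$. Put $D=\|w_\infty-v\|_1>0$ and $r=D/\Lambda$. We may assume $r<r_0$. The flux of $\nabla U_\mu$ through almost every level curve is $2\pi|\mu|$, so the coarea formula gives

$$
\iint|\nabla v|^2\le2\pi n\Lambda.
$$

A circle of radius $\varrho<r_0$ about an endpoint meets $\Gamma$, where $v=0$, and meets $\Delta$ at a point $t_\varrho$. The variation of $v$ along the circle is at least $2v(t_\varrho)$. By Cauchy–Schwarz, the integral of $|\nabla v|^2$ along it is at least $2v(t_\varrho)^2/(\pi\varrho)$.

Use $v^2\ge\Lambda^2-2\Lambda(\Lambda-v)$, integrate over $r<\varrho<r_0$, and sum over the endpoints:

$$
2\pi n\Lambda\ge\frac{4\kappa}\pi\Lambda^2\ln\frac{r_0}r-\frac{8\Lambda D}r .
$$

The last term equals $8\Lambda^2$. Hence $r\gtrsim\exp(-\pi^2n/(2\kappa\Lambda))$. ∎

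Since $U_\nu\le w_\infty$ on $\mathbb T$ for $\nu\in\mathcal M_n$, Lemma 5.2(a) gives

$$
e^{cD_n}E\lesssim E_n\lesssim e^{CD_n}E. \tag{14}
$$

Letting $n\to\infty$ in Theorem 3.1 shows that $J_\infty\asymp E^2$.

**Proof of Theorem 4.1.** Up to a unimodular constant, $1/O_{w_\infty}=e^{-\Lambda(1-\psi)}$. Its $l$-th Taylor coefficient at $\lambda_i$ is $e^{-\Lambda(1-\psi(\lambda_i))}$ times a polynomial in $\Lambda$. This polynomial has degree at most $\lfloor l/o_i\rfloor$, with equality when $o_i$ divides $l$. Hence $E\asymp\Lambda^{p_*}e^{-\Lambda(1-h_*)}$, which proves the first claim.

An admissible filter has mean-square error at most $2J(F)$. So the minimax risk $\mathcal J$ is at most $2J_\infty$.

Conversely, take independent centered Gaussian $f$ and $d$. Let $f$ have unit power and spectral density proportional to $\mathbf 1_\Gamma I$, and let $d$ be white with covariance $tI$, $t\ge1$. The spectral density of $y$ is bounded and, by Assumption 2.2, uniformly positive definite. The best estimator is therefore $Q_ty$ for some $Q_t\in z\mathcal H_2$. For $F_t=-Q_t\,[\,C_y(qI-A)^{-1}\ \ I\,]$, its error is

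$$
c\|I+F_tG\|_{L^2(\Gamma)}^2+\beta\|F_tW\|_2^2+t\|F_tH\|_2^2\le\mathcal J .
$$

By (7), the $F_t$ are bounded in $\mathcal H_2$ for fixed $\beta$. A weak limit point $F$ as $t\to\infty$ satisfies $FH=0$ and the same bound on the first two terms. Lemma 5.1(b), inequality (8) and Lemma 5.2(b) give

$$
E^2\lesssim\|s_Fe^{-w_\infty}\|_2^2\lesssim\mathcal J.\qquad∎
$$

**Proof of Theorem 4.2.** Formula (6) follows from (13), (14) and Theorem 3.1. It implies the first limit. The second limit is proved in four steps. Write $O=O_{w_\infty}$.

*Step 1: the poles.* Apply Lemma 5.5 and (3) with

$$
\nu=(\Lambda+2\sqrt\Lambda)\,\nu_r,\qquad r=\frac1{\Lambda\ln\Lambda},\qquad \tau=e^{-\sqrt\Lambda}.
$$

By (10) and (12), $\deg R\le(1+o(1))n_*$. Since $\|S-U_\nu\|_4\lesssim1$, we have $S\ge\Lambda+\frac32\sqrt\Lambda$ on $\Delta_r$, except on a set of measure $O(\Lambda^{-2})$. Where this inequality holds, $\ln|R|=\Lambda-o(1)$ uniformly. The rest of $\Delta$ has measure $o(1/\Lambda)$. With (10), this gives $\|\ln|R|-w_\infty\|_1\to0$. Consequently,

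$$
R/O\to1\text{ locally uniformly in }\mathbb D,\qquad \|R\|_\Gamma\to1,\qquad \|R\|_\infty\le e^\Lambda. \tag{15}
$$

*Step 2: the noise needed for a given $T$.* Call an analytic matrix $T$ *compatible* if $T\,\Xi^{-1}\operatorname{diag}(b_l)^{-1}$ is analytic in $\mathbb D$. This is a linear condition on $T\bmod b$, and it is preserved by scalar analytic factors. By Lemma 5.1, the compatible matrices over $\mathcal R$ are exactly those of admissible filters.

On $\mathbb T$, the rows of $V$ are independent and annihilate $H$, and they span its left kernel. By Assumption 2.2, $G_1=-VG$ has full column rank and $W_1=VWW^*V^*$ is positive definite. The Gauss–Markov inverse

$$
F_\dagger=(G_1^*W_1^{-1}G_1)^{-1}G_1^*W_1^{-1}V
$$

extends to a real rational matrix with no poles on $\mathbb T$. With $\Psi=F_\dagger W$, pointwise least squares shows that every admissible filter satisfies

$$
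\|FW\|_2\ge\|T\Psi\|_2. \tag{16}
$$

Choose a real polynomial multiple $b_\dagger$ of $b$, with zeros in a disc $|z|<r_1<1$, such that $b_\dagger F_\dagger$ is admissible. Given a compatible $T$ over $\mathcal R$, let $T_0$ be its polynomial remainder modulo $b_\dagger$. These remainders are compatible and form a finite-dimensional space. They are therefore realized by admissible filters $F(T_0)$ that depend linearly on $T_0$.

The filter $F=F(T_0)+(T-T_0)F_\dagger$ is admissible, realizes $T$, and satisfies

$$
\|FW\|_2\le\|T\Psi\|_2+C\max_{|z|\le r_1}\|T(z)\|. \tag{17}
$$

Its denominator divides that of $T$ times a fixed stable polynomial. Let $a_\beta$ be this polynomial times the denominator of $R$, written as a monic polynomial in $q$.

*Step 3: a limit of near-optimal filters.* It suffices to show that every sequence $\beta\to0$ has a subsequence along which the claim holds. Choose filters of cost $(1+o(1))J_\infty$, and write their fault transfer matrices as $T_\beta=I-E\,O\,X_\beta$. We have $J_\infty\asymp E^2$ and $Ee^\Lambda\ge e^{\Lambda h(0)}\to\infty$. So $X_\beta$ is bounded in $\mathcal H_2$.

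Let $P_\beta$ be the remainder of $1/(EO)$ modulo $b$. It is bounded by the definition of $E$. Pass to a subsequence with $P_\beta\to P$ and $X_\beta\to X$ weakly. Each $P_\beta I-X_\beta$ is compatible, and hence so is $PI-X$. By (16) and weak lower semicontinuity,

$$
\liminf\frac{J_\infty}{E^2}\ge\mathcal Q(X):=\|X\|_\Gamma^2+\|X\Psi\|_{L^2(\Delta)}^2 . \tag{18}
$$

*Step 4: attaining the limit.* Fix $\eta>0$. There is a real polynomial matrix $X'\equiv X\pmod b$ with $\mathcal Q(X')\le\mathcal Q(X)+\eta$, constructed as follows.

For small $\eta'>0$, multiply $X$ by the outer function whose modulus is $\min(1,(\|X\|_\Gamma+\eta')/\|X\|)$ on a symmetric neighbourhood of $\Gamma$ in $\mathbb T$, and $1$ elsewhere. As the neighbourhood shrinks, the product tends to $X$ in $\mathcal H_2$. The Fejér means of the product converge to it in $\mathcal H_2$, and their norms on $\Gamma$ are eventually at most $\|X\|_\Gamma+2\eta'$. A small polynomial correction restores the remainder modulo $b$.

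Let $P'_\beta$ be the remainder of $1/(ER)$ modulo $b$. By (15), $P'_\beta\to P$. Put

$$
T'=I-E\,R\,\big(X'+(P'_\beta-P)I\big).
$$

Then $T'/(ER)\equiv PI-X\pmod b$, so $T'$ is compatible. On $|z|\le r_1$ we have $|R|\lesssim e^{(1-c)\Lambda}$, so $\|T'\|=o(Ee^\Lambda)$ there.

By (15) and (17), the filter realizing $T'$ has cost at most $(\mathcal Q(X')+o(1))E^2$. Its order is at most $\deg R+\deg X'+C$, which is eventually below $(1+\delta)n_*$. Its denominator is $a_\beta$ times a power of $q$. Comparing with (18) and letting $\eta\to0$ proves the claim. ∎

**Proof of Theorem 4.3.** Choose $\rho_0\in(0,1)$ so that the poles of $F_0$, $\xi_L$ and $\xi_R$ lie in $|q|\le\rho_0$. By monotonicity in $\rho$, it suffices to treat $\rho\ge\rho_0$.

*Lower bound.* We may assume $n\le\Lambda^2$, since the bound is trivial otherwise. For an allowed filter $F$, normalize $s=s_F/(C\sqrt{J(F)})$ so that $\|s\|_\Gamma\le1$ and $\|s\|_2\le e^\Lambda$. The function $s$ has $O(n)$ poles, all in $|z|\ge1/\rho$.

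Let $\mathcal B$ be the finite Blaschke product with these poles, and put $r=\gamma\Lambda/(n+\Lambda)$ for a small constant $\gamma$. The function $s/\mathcal B$ belongs to the Hardy space of the exterior disc, and $|\mathcal B|\le e^{Cnr}$ on $|z|=1+2r$. Hence

$$
\max_{|z|\le1+2r}|s|\lesssim r^{-1/2}e^{(1+C\gamma)\Lambda}.
$$

Consider the disc of radius $2r$ about an endpoint, slit along $\Gamma$. By Beurling's projection theorem, the slit has harmonic measure at least an absolute constant $c_0>0$ throughout the concentric disc of radius $r$. Take $\gamma$ small and note that $1/r\lesssim1+\Lambda$. The two-constants theorem then gives $|s|\lesssim e^{(1-c_0/3)\Lambda}$ on the smaller disc.

Let $v=c_0\Lambda/3$ on the part of $\Delta$ in that disc, and $v=0$ elsewhere. Then $\|se^{-(w_\infty-v)}\|_2\lesssim1$, and Lemma 5.2 gives

$$
E\lesssim e^{-c\Lambda r}\langle w_\infty-v\rangle\lesssim e^{-c\Lambda r}\sqrt{J(F)}.
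$$

This is the lower bound.

*Upper bound.* If $n\le C_2\Lambda$, for a large constant $C_2$, the zero filter suffices because $J_\infty\gtrsim\beta$. Otherwise put $r=C_2\Lambda/n<1$, $N=\lceil15/r\rceil$ and $l=\lceil\Lambda\rceil+1$. Consider the probability kernel proportional to

$$
\left(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\right)^{2l}.
$$

Its degree is $O(\Lambda/r)$, which is at most $n-n_0$ when $C_2$ is large. The quotient in parentheses has modulus at most $\pi/(N|\theta|)$, and at least $2/\pi$ for $|\theta|\le\pi/N$. So the mass of the kernel outside $[-r,r]$ is at most

$$
\frac\pi2\Big(\frac{\pi^2}{2Nr}\Big)^{2l-1}\le\beta.
$$

Let $p$ be the convolution of the kernel with $\mathbf 1_{\Delta_r}$. Then $0\le p\le1$, with $p\le\beta$ on $\Gamma$ and $p\ge1-\beta$ on $\Delta_{2r}$. The outer polynomial $R$ with $|R|^2=1+p/\beta$ therefore satisfies $\|\ln|R|-w_\infty\|_1\lesssim1+\Lambda r$.

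By Lemma 5.2, $J(F_R)\lesssim e^{C\Lambda r}E^2$. The poles of $F_R$ are those of $F_0$, together with $q=0$. ∎

**Proof of Theorem 4.4.** We work in the variable

$$
x=j\,\frac{1-z}{1+z}\cot\frac{\theta_0}2 .
$$

It sends $\Gamma$ to $[-1,1]$, and a real $\lambda\in\mathbb D$ to $j\tan\phi$, with $\phi$ decreasing in $\lambda$.

*Step 1: only the largest zero matters.* The function $\coth$ maps a strip of width $\pi$ onto the complement of $[-1,1]$. The Green function of the strip gives

$$
g(j\tan\phi,t)=\operatorname{artanh}\big(\sin\phi\,\sqrt{1-t^{-2}}\big),\qquad t\in\Delta.
$$

By convexity of $\operatorname{artanh}$, the ratio $U_\nu(j\tan\phi)/\sin\phi$ is nondecreasing in $\phi$. Put $\alpha=U_\nu(\lambda_*)$. It follows that $U_\nu(\lambda_i)\ge(1+c)\alpha$ at the other zeros, and that $|\nabla U_\nu(\lambda_*)|\gtrsim\alpha$.

The relevant derivatives of $\ln O_{U_\nu}$ are all $O(\alpha)$. For large $\alpha$, the power of the first derivative thus dominates each Taylor coefficient of $1/O_{U_\nu}$ at $\lambda_*$. Hence

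$$
\langle U_\nu\rangle\asymp(1+\alpha)^{m_*-1}e^{-\alpha}.
$$

The right side is decreasing in $\alpha$ up to a constant factor. Theorem 3.1 now gives the formula for $J_n$, with $\ell_n=\sup_{\nu\in\mathcal M_n}U_\nu(\lambda_*)$.

*Step 2: a feasible measure.* Write $K=\mathbf K(k)$, $K'=\mathbf K(k')$ and $\Sigma=\{x\in\mathbb R:|x|\ge1/k\}\cup\{\infty\}$. The function $x=\operatorname{sn}(u_1+ju_2,k)$ maps the cylinder $0<u_2<K'$, $u_1\in\mathbb R/4K\mathbb Z$, conformally onto $\Omega\setminus\Sigma$. The lines $u_1=\pm K$ go to $\Delta\setminus\Sigma$. The points $\pm j\tan\varphi$ come from $u_1=0$ and $u_1=2K$ at height $u_2=\mathbf F(\varphi,k')$.

The equilibrium potential of $\Sigma$ is $u_2/K'$. Its measure $\nu_\Sigma$ is the image of $du_1/(2\pi K')$ on the top of the cylinder, and has mass $2K/(\pi K')=n/\Lambda$. So $\Lambda\nu_\Sigma$ lies in $\mathcal M_n$ and attains the stated value of $\ell_n$.

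*Step 3: a dual certificate.* Let $\mathcal G$ be the sum of the Green functions of $\Omega\setminus\Sigma$ with poles $\pm j\tan\varphi$. It is the Green function of a cylinder of period $2K$, with one pole on $u_1=0$. Reflection in vertical lines and the maximum principle show that it is nonincreasing in $u_1\in[0,K]$.

Hence $-\partial_2\mathcal G$ on the top attains its minimum $\eta>0$ at $u_1=K$. On the line $u_1=K$, we also have $\partial_2^2\mathcal G=-\partial_1^2\mathcal G\le0$. Concavity then gives $\mathcal G\le\eta(K'-u_2)$ on this line.

Let $\gamma\ge0$ be the image on $\Sigma$ of $(-\partial_2\mathcal G-\eta)\,du_1/2\pi$. Green's representation gives, for $t\in\Delta$,

$$
2g(t,j\tan\varphi)=\mathcal G(t)+\eta K'U_{\nu_\Sigma}(t)+U_\gamma(t)\le\eta K'+U_\gamma(t),
$$

with equality on $\Sigma$. Integrating against any $\nu\in\mathcal M_n$ yields

$$
2U_\nu(\lambda_*)\le\eta K'n+\Lambda|\gamma|.
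$$

Equality holds for $\nu=\Lambda\nu_\Sigma$, which is therefore optimal. ∎

### 5.4 Proof of the near-exact design

**Proof of Theorem 3.3.** Suppose that the claim fails along a sequence of pairs $(n,\beta)$ with $n\to\infty$. After passing to a subsequence, one of three cases holds.

*Case 1: $\beta\to\beta_0>0$.* Take a near-optimal filter for $\beta_0$. Replace the reciprocal of its denominator, in the variable $z$, by a long Taylor polynomial. The result is admissible, has all its poles at $q=0$, and is still near-optimal. The ratio of the costs for $\beta$ and $\beta_0$ tends to $1$ uniformly over all filters. So the third denominator eventually succeeds.

*Case 2: $\beta\to0$ and $n\ge(1-\delta/4)n_*$.* Eventually $n'\ge(1+\delta/3)n_*$. The second denominator succeeds by Theorem 4.2.

*Case 3: $\beta\to0$ and $n\le(1-\delta/4)n_*$.* By (13), $D_n\to\infty$. Choose $\nu\in\mathcal M_n$ with $\langle U_\nu\rangle\le2E_n$. Put $r=cD_n/\Lambda$, with $c$ so small that $r<r_0$ and $\Lambda\|\mathbf 1_{\Delta\setminus\Delta_r}\|_1\le D_n/2$. By (12) and (13), $\Lambda|\nu_r|\le n+C\Lambda$. Define

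$$
\eta=\frac{\delta n}{2(n+C\Lambda)},\qquad w=\min(U_\nu+\eta\Lambda U_{\nu_r},\Lambda).
$$

By Lemma 5.3, for large $n$ the function $w$ is the potential on $\mathbb T$ of a measure in $\mathcal M_{n'}$. We have $w\ge U_\nu$ on $\mathbb T$, and $w-U_\nu\ge\eta(\Lambda-U_\nu)$ on $\Delta_r$. Therefore

$$
\|w-U_\nu\|_1\ge\eta D_n/2.
$$

If $n\le\Lambda$, then $D_n\gtrsim\Lambda$ and $\eta D_n\gtrsim\delta n$. If $n\ge\Lambda$, then $\eta D_n\gtrsim\delta D_n$. In both cases $\eta D_n\to\infty$, so Lemma 5.2(a) gives $E_{n'}/E_n\to0$. By Theorem 3.1, the first denominator gives a cost that is $o(J_n)$.

Each case contradicts the choice of the sequence. ∎

## 6. Illustrative Example

The hydraulic turbine in [1] has a right-half-plane zero at $7.65$, sampling period $0.1$ s and fault band $[0,0.2]$. Consider a minimal scalar plant with this band, with measurement noise and no disturbance. Let its only finite zero in $|q|\ge1$ be simple and lie at the corresponding point $q=e^{0.765}$. The figures below come from the formulas and not from simulation.

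Here $\kappa=1$, $\lambda_*\approx0.465$ and $\tan\varphi\approx3.64$, so $1-h_*=2\varphi/\pi\approx0.83$. Over the full frequency range, the worst-case error cannot fall below $1$. On the band, Theorem 4.1 shows that the optimal cost instead tends to zero as a power of $\beta$, with exponent about $0.83$. By Theorem 4.2, reaching this floor takes about $0.203\,\Lambda\ln\Lambda$ poles as $\beta\to0$.

At fixed order, letting $\beta\to0$ in Theorem 4.4 gives $\ell_n\to n\operatorname{arsinh}(\tan\varphi)$. The best noise-free error therefore decays geometrically in $n$, by a factor of about $7.4$ per pole.

## 7. Conclusions

Under the two rank conditions of Assumption 2.2, the non-convex choice of poles in band-limited fault estimation reduces to linear programming over pole distributions. The loss is bounded uniformly in the order and the noise weight. The reduction also gives the sharp order threshold for reaching the noise floor and the price of a fixed stability margin.

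The constants and the order $n_\delta$ are not made explicit, and they may be large for poorly conditioned plants. Zeros on the unit circle and noise-free residuals are not covered and remain to be studied.
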